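# On the sample complexity of honest provers for arbitrary properties of distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldreich and Rothblum constructed properties of distributions that have interactive proofs in which the honest prover uses about as many samples as a tester, while the verifier uses far fewer. We give a general form of this result.

Consider any property of distributions over $[n]$ that can be verified with $u$ samples when the prover knows the distribution. If the distance to the property can be estimated with $\tau$ samples, then the property has a proof system in which the verifier uses $O(u)$ samples and the honest prover uses $O((\tau\log\tau+u^2)\log n)$ samples. If we only know that the property is testable with $t\ge u$ samples, then $O(t^2\log n)$ prover samples suffice. These bounds are stated for constant accuracy, and the proximity parameter grows by a constant multiple of the accuracy of the estimator or tester. They concern samples only; we do not bound running time.

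Each of the terms $\tau\log\tau$, $u^2$ and $t^2$ is necessary in the worst case, and so is some dependence on $n$. We also sharpen the parameters of the original construction.

## 1 Introduction

In an *interactive proof of proximity* (IPP) for a property of distributions [4], a verifier holds a few sample-points from an unknown distribution over $[n]$ and talks to a prover that it does not trust. There are two requirements.

***Completeness:*** When the distribution has the property, the honest prover usually convinces the verifier.

***Soundness:*** When the distribution is far from the property, no prover is likely to convince it.

Such a system is *doubly-sublinear* (a ds-IPP) if the verifier's sample is too small for testing the property, and the honest prover's sample is too small for learning the distribution.

Goldreich and Rothblum [7, Thm. 3] showed that ds-IPPs exist. They designed properties, based on low-degree polynomials, for which the verifier takes $O(1/\epsilon^2)$ sample-points and the prover takes about as many as a tester. In contrast, Herman and Rothblum [10] showed that for several natural properties, any verifier that beats the tester forces the prover to take a linear number of sample-points. Both results concern particular properties.

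We bound the prover's sample complexity for *every* property. Treat the accuracy parameters as constants, and consider three quantities:

- $u$ sample-points suffice for verification when the prover knows the distribution;
- $t\geq u$ sample-points suffice for testing;
- $\tau$ sample-points suffice for estimating the distance to the property (that is, for tolerant testing at all distances [14]).

Our main result (Theorem 7) gives an IPP, with a somewhat larger proximity parameter, in which the verifier takes $O(u)$ sample-points and the honest prover takes

$$O\big(\min\{\tau\log\tau+u^2,\ t^2\}\cdot\log n\big).$$

Thus, up to logarithmic factors, the sample bounds of [7] require no algebraic structure. They hold whenever the distance is about as easy to estimate as the property is to test, and $u^2=O(\tau)$. The properties in [7, Thm. 3] are of this type. For other properties, proving is at most quadratically harder than testing, up to the factor $\log n$.

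More generally, one may start from any IPP in which the verifier takes $v\ge u$ sample-points and the prover takes $p$. The verifier's sample can then be reduced to $O(u)$, while the prover's becomes $O(p+v^2\log n)$.

The general transformation yields a non-uniform verifier, with no bound on its running time. If the given verifier is sufficiently tolerant, however, it can be kept as it is, together with its communication complexity.

We show that none of the terms $\tau\log\tau$, $u^2$ and $t^2$ can be lowered, and that no bound independent of $n$ exists. We do not know whether the true dependence on $n$ is logarithmic. Lastly, Theorem 11 improves the concrete parameters of [7, Thm. 3].

**Credits.** The model is due to Chiesa and Gur [4], and doubly-sublinear proofs were first studied for functions [1]. Proof systems for wide classes of distribution properties were given by Herman and Rothblum (e.g., [9]), with provers that may take linearly many sample-points. Proofs of farness appear in [6, 3], and [6] trades prover samples for verifier samples in that setting. We know of no earlier bound on the prover, for general distribution properties, in terms of testing or of distance estimation.

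Several of our tools are borrowed. Lemma 4 is a form of correlation rounding [15], combined with Marton's sequential coupling [13]; Blanc and Valiant [2] used correlation rounding to compare models of sample corruption. Lemma 6 uses the moment-matching method of [16, 17]. It serves only as a tool, and we claim no priority for it. Section 5.1 uses complexes of Januszkiewicz and Świątkowski [11], a clique argument in the spirit of [8], and the fingerprint method of [12]. Section 5.3 refines the construction of [7].

**Organization.** Section 2 contains the definitions. Section 3 presents the basic transformation, which gives the quadratic bound. Section 4 obtains the nearly linear bound and ends with the main theorem. Section 5 contains the lower bounds and the sharpened construction.

## 2 IPPs, estimators and tests

Let $\Delta$ denote total variation distance. A *property* is a non-empty closed set $\mathcal D$ of distributions over $[n]$. We write $d(X)=\min_{Y\in\mathcal D}\Delta(X,Y)$, and note that $|d(X)-d(X')|\le\Delta(X,X')$. Unless stated otherwise, hidden constants are absolute.

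**Definition 1** (IPP). *In an $(\alpha,\epsilon)$-IPP for $\mathcal D$ of complexity $(s,s')$, the verifier and the honest prover privately get $s$ and $s'$ independent sample-points from $X$, respectively, and the following hold.*

1. *If $d(X)\le\alpha$, then the verifier accepts with probability at least $2/3$ when interacting with the honest prover.*
2. *If $d(X)>\epsilon$, then it accepts with probability at most $1/3$ when interacting with any prover.*

*We write $s'=\infty$ if the honest strategy may depend on $X$ arbitrarily. An $\epsilon$-IPP is a $(0,\epsilon)$-IPP.*

A *tester* is an IPP with $s'=0$. Since one machine can simulate both parties, an IPP of complexity $(s,s')$ gives a tester that uses $s+s'$ sample-points. A *$\delta$-estimator* outputs $d(X)\pm\delta$ with probability at least $2/3$, for every $X$.

Throughout the paper, $\beta=1/100$.

**Definition 2** (tests). *An $s$-test is a function $\phi:[n]^s\to[0,1]$, viewed as an acceptance probability. We write $\phi(X)$ for its expectation on $s$ independent points from $X$. The test is $\epsilon$-sound if $\phi(X)\le\beta$ whenever $d(X)>\epsilon$.*

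The $\epsilon$-sound $s$-tests form a compact convex set. Fixing the prover's strategy in an IPP turns the verifier into a test. Taking the majority of a constant number of independent executions gives two facts.

- **(T1)** If $\mathcal D$ has an $\epsilon$-IPP of complexity $(u,\infty)$, then every $Y\in\mathcal D$ has an $\epsilon$-sound $O(u)$-test $\psi_Y$ with $\psi_Y(Y)\ge1-\beta$.
- **(T2)** If $\mathcal D$ has a $\delta$-IPP of complexity $(v,p)$, then every sequence $z$ of $O(p)$ points has a $\delta$-sound $O(v)$-test $\psi_z$. For every $X\in\mathcal D$ we have $\mathbb E_z[\psi_z(X)]\ge1-\beta$, where $z$ is sampled from $X$.

## 3 The basic idea

The prover cannot learn $X$. However, if $X$ is drawn from a known prior, then the prover can compute the conditional distribution $Q$ of the next sample-point, given its own sample. We show that $Q$ can stand in for $X$: the verifier's sample looks like a sample from $Q$, and $Q$ is close to the property. The prover may therefore act as if the input were $Q$. The minimax theorem then removes the prior.

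Since $Q$ will only be close to $\mathcal D$, we first make verification tolerant.

**Lemma 3** (tolerance). *Suppose that $\mathcal D$ has an $\epsilon$-IPP of complexity $(u,\infty)$, and let $a,\delta>0$. For some $s=O(u+\delta^{-2})$, every $Q$ with $d(Q)\le a$ has an $(a+\epsilon+\delta)$-sound $s$-test $\phi$ with $\phi(Q)\ge1-2\beta$.*

**Proof.** Take $Y\in\mathcal D$ with $\Delta(Q,Y)\le a$. An optimal coupling gives a randomized map $\Gamma:[n]\to[n]$ such that $\Gamma(Q)=Y$ and $\Pr_{x\sim Q}[\Gamma(x)\ne x]\le a$. The test performs two checks, on separate sample-points, and accepts if both pass.

1. It applies $\Gamma$ to $O(\delta^{-2})$ points, and checks that at most an $a+\delta/2$ fraction of them move.
2. It applies $\Gamma$ to $O(u)$ points, and runs the test $\psi_Y$ of (T1) on the results.

On $Q$, each check fails with probability at most $\beta$. Now let $d(X)>a+\epsilon+\delta$. If $\Pr_{x\sim X}[\Gamma(x)\ne x]>a+\delta$, then the first check passes with probability at most $\beta$. Otherwise $\Delta(X,\Gamma(X))\le a+\delta$, so $d(\Gamma(X))>\epsilon$, and the second check passes with probability at most $\beta$. ∎

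**The prediction experiment.** Fix an integer $M\ge1$ and a *prior*, which is a finitely supported probability measure on distributions over $[n]$. Draw $X$ from the prior, and draw $Z_1,Z_2,\ldots$ independently from $X$. Let $Q_j$ be the conditional distribution of $Z_{j+1}$ given $Z_1,\ldots,Z_j$. Choose $m$ uniformly in $\{M,\ldots,2M-1\}$, independently of all else, and set

$$S=(m,Z_1,\ldots,Z_m),\qquad Q=Q_m,\qquad \ell=1+\ln(1+n/M).$$

We shall choose $M$ by using the function $F(A)=A\cdot(1+\ln(1+n/A))$. For $A,C\ge1$,

$$M\ge C\cdot F(A)\quad\text{implies}\quad A\ell\le M/C. \tag{1}$$

**Lemma 4** (prediction). *The following hold for every prior and all integers $w,K\ge 1$.*

1. *The expected distance between $Q^w$ and the distribution of $(Z_{m+1},\ldots,Z_{m+w})$ given $S$ is at most $w\sqrt{\ell/M}$.*
2. *On the same probability space, with extra coins, there are $Y_1,\ldots,Y_K$ that are independent samples of $Q$ given $S$, and satisfy $\Pr[Y_j\ne Z_{m+j}]\le\sqrt{K\ell/M}$ for each $j$.*

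**Proof.** Use natural logarithms, and let $h_j=H(Z_{j+1}\mid Z_1,\ldots,Z_j)$ and $h_*=H(Z_1\mid X)$. By exchangeability, $h_0\ge h_1\ge\cdots\ge h_*$. The histogram of $Z_1,\ldots,Z_M$ is a sufficient statistic for $X$. Hence

$$M(h_M-h_*)\le\sum_{j<M}(h_j-h_*)=I(X;Z_1,\ldots,Z_M)\le\ln\binom{n+M-1}{M}\le M\ell .$$

By telescoping, for every $j\ge0$,

$$\mathbb E_m[h_m-h_{m+j}]=\frac1M\sum_{i=0}^{j-1}(h_{M+i}-h_{2M+i})\le\frac{j\ell}{M}. \tag{2}$$

For Part 1, note that each of $Z_{m+1},\ldots,Z_{m+w}$ has distribution $Q$ given $S$. So the expected KL-divergence of their joint distribution from $Q^w$ equals $\sum_{j<w}\mathbb E_m[h_m-h_{m+j}]$, which is at most $w^2\ell/M$. Apply Pinsker's and Jensen's inequalities.

For Part 2, generate $Y_j$ from $Z_{m+j}$, with fresh coins, according to an optimal coupling of $Q_{m+j-1}$ and $Q$. Given $S$ and all earlier $Z$'s and $Y$'s, the point $Z_{m+j}$ has distribution $Q_{m+j-1}$, and so $Y_j$ has distribution $Q$. This proves the independence claim. Moreover, $\Pr[Y_j\ne Z_{m+j}]=\mathbb E[\Delta(Q_{m+j-1},Q)]$. The expected KL-divergence of $Q_{m+j-1}$ from $Q$ is $\mathbb E_m[h_m-h_{m+j-1}]$, so (2) and the same two inequalities finish the proof. ∎

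**Lemma 5** (removing the prior). *Let $\mathcal Y$ be a set of distributions, let $\mathcal C$ be a non-empty compact convex set of $s$-tests, and let $a\geq0$. Suppose that $s^2\ell\le\beta^2M$, and that:*

- *every $Q'$ with $d(Q')\le a$ has a test $\phi_{Q'}\in\mathcal C$ with $\phi_{Q'}(Q')\ge0.9$;*
- *for every prior on $\mathcal Y$, the prediction satisfies $\Pr[d(Q)\le a]\ge0.8$.*

*Then there is a map $z\mapsto\rho_z$ from $[n]^{2M}$ to $\mathcal C$ such that $\mathbb E_{z\sim X^{2M}}[\rho_z(X)]\ge0.7$ for every $X\in\mathcal Y$.*

**Proof.** The maps $\rho$ form a compact convex set, and $g(\rho,X)=\mathbb E_{z\sim X^{2M}}[\rho_z(X)]$ is affine in $\rho$.

Fix a prior on $\mathcal Y$. Given $z$ and $m$, compute $Q$ from the first $m$ points of $z$ and select $\phi_Q$. If $d(Q)>a$, or if these points have probability zero, select an arbitrary test in $\mathcal C$. Let $\rho_z$ be the average of the selected tests over $m$.

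Jointly with $S$, a fresh sample from $X$ is distributed as $(Z_{m+1},\ldots,Z_{m+s})$. By Part 1 of Lemma 4, replacing it with a sample from $Q$ changes the acceptance probability by at most $\beta$. So the average of $g(\rho,X)$ over the prior is at least $0.8\cdot0.9-\beta>0.7$.

By the minimax theorem, every finite subset of $\mathcal Y$ has a single $\rho$ with $g(\rho,X)\ge0.7$ on the entire subset. Thus the closed sets $\{\rho:g(\rho,X)\ge0.7\}$, for $X\in\mathcal Y$, have the finite intersection property. By compactness, they have a common point. ∎

**The protocol.** Let $\mathcal C$ be the set of all $\epsilon'$-sound $s$-tests, and let $\rho$ be as in Lemma 5. The prover sends its sample $z$. The verifier, holding the sample $x$, accepts with probability $\rho_z(x)$, rounded down to a multiple of $1/32$.

Every message selects a sound test, so every $X$ with $d(X)>\epsilon'$ is accepted with probability at most $\beta$. Every $X\in\mathcal Y$ is accepted with probability at least $0.7-1/32>2/3$.

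**Showing that the prediction is close to the property.** Suppose that $\mathcal D$ has a $\delta$-IPP of complexity $(v,p)$, for example a tester. Let $\mathcal Y=\mathcal D$, and let $w=O(v)$ be the number of points used by the tests in (T2). Suppose that $w^2\ell\le\beta^2M$, and that $M$ is at least the length of the sequences in (T2). Let $z$ be the prefix of $Z_1,\ldots,Z_m$ of that length.

By (T2), the test $\psi_z$ accepts $(Z_{m+1},\ldots,Z_{m+w})$ with probability at least $1-\beta$. By Lemma 4, $\mathbb E[\psi_z(Q)]\ge1-2\beta$. But $\psi_z(Q)\le\beta$ whenever $d(Q)>\delta$. Therefore

$$\Pr[d(Q)>\delta]\le\frac{2\beta}{1-\beta}<0.2 .$$

The given IPP is used only in this argument. Neither party ever runs it.

**Summary.** Suppose that $\mathcal D$ has a $\delta$-IPP of complexity $(v,p)$ and an $\epsilon$-IPP of complexity $(u,\infty)$. Apply Lemmas 3 and 5 with $a=\delta$, and choose $M$ by (1). We obtain an $(\epsilon+2\delta)$-IPP in which the verifier takes $O(u+\delta^{-2})$ sample-points and the prover takes $O\big(p+F((v+u+\delta^{-2})^2)\big)$.

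## 4 Ramifications

The basic transformation has two drawbacks.

1. When it is applied to a tester, the prover's sample is quadratic in the tester's. In [7], the two are of the same order.
2. It replaces the given verifier, which may have been fast and may have communicated little.

### 4.1 Making the prover nearly as cheap as an estimator

The quadratic loss arises because we asked that the tester's whole sample be close to $Q^w$ in total variation. Part 2 of Lemma 4 costs only linearly many sample-points, but it leaves a small fraction of mismatched points. An arbitrary estimator may be sensitive to these mismatches. The estimator that outputs the distance of the empirical distribution is not, and we show that it is almost as efficient as any other.

We write $\mathrm{emp}(\cdot)$ for the empirical distribution of a sequence, and $\mathbf 1_x$ for a unit mass at $x$.

**Lemma 6** (the empirical distance). *Let $0<\delta\le1/2$ and $\tau\ge1/\delta$, and suppose that $\mathcal D$ has a $\delta$-estimator that uses $\tau$ sample-points. Then there is $K=O(\delta^{-1}\tau\log\tau)$ such that, for every $X$ and independent $Y_1,\ldots,Y_K\sim X$,*

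$$\Pr\big[\,|d(\mathrm{emp}(Y_1,\ldots,Y_K))-d(X)|>4\delta\,\big]\le8\beta .$$

**Proof.** We perturb both $X$ and its empirical distribution slightly, so that the estimator cannot tell them apart.

Taking medians gives a $\delta$-estimator with error probability $\beta$ that uses $\tau'=O(\tau)$ points. Choose $\lambda=O(\tau)$ such that any Poisson variable of mean at least $\lambda/2$ is at least $\tau'$ with probability at least $1-\beta$. Set

$$k=\lceil\log_2(2\lambda/\beta)\rceil,\qquad R=k/11,\qquad\kappa=\beta\delta/4,\qquad\theta=\lambda/K.$$

Here $K=O(\delta^{-1}\tau\log\tau)$ is chosen so that $\theta\le\kappa/(22k)$ and $K\ge4/(\beta\delta^2)$.

*Step 1: matching moments.* Let $q$ be a polynomial of degree at most $k$ with $|q|\le1$ on $[0,R]$. Markov's inequality for polynomials states that $|q'|\le2k^2/R=22k$ on this interval. Hence $|q(\theta)-q(0)|\le\kappa$.

By the separating hyperplane theorem, the vector $(\theta^i-0^i)_{i=0}^k$, where $0^0=1$, lies in $\kappa$ times the convex hull of $\{\pm(x^i)_{i=0}^k:x\in[0,R]\}$. So there are finitely supported non-negative measures $\sigma_0,\sigma_1$ on $[0,R]$, each of mass at most $\kappa$, such that

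$$\pi_0=\mathbf 1_0+\sigma_0\qquad\text{and}\qquad\pi_1=\mathbf 1_\theta+\sigma_1$$

have the same moments of orders $0,\ldots,k$.

*Step 2: two indistinguishable experiments.* Given a finitely supported measure $\pi$ on $[0,R]$, define a random measure $\Lambda(\pi)$ on $[n]$ as a sum of independent contributions.

- A mass $c$ at $0$ contributes $\lambda cX$.
- A mass $c$ at $x>0$ contributes a Poisson number, of mean $\lambda c/x$, of atoms. Each atom has weight $x$ and is placed at an independent sample-point from $X$.

The expected total mass of $\Lambda(\pi)$ is $\lambda$ times the mass of $\pi$.

In Experiment $b\in\{0,1\}$, we draw $\Lambda=\Lambda(\pi_b)$ and then draw a multiset. Each $y\in[n]$ appears in it independently a Poisson number of times, with mean $\Lambda(y)$.

By Poisson thinning, this multiset can also be generated as follows. Independently for each $i\ge1$, draw a Poisson number of points from $X$, with mean

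$$\nu_i^{(b)}=\lambda\int\frac{e^{-x}x^{i-1}}{i!}\,d\pi_b(x),$$

and include $i$ copies of each. So the two multisets are at distance at most $\sum_i|\nu_i^{(0)}-\nu_i^{(1)}|$.

Let $D_l$ be the difference between the $l$-th moments of $\pi_0$ and $\pi_1$. Then $D_l=0$ for $l\le k$, and $|D_l|\le2R^l$ for all $l$. Expanding $e^{-x}$, the distance is at most

$$\lambda\sum_{i\ge1}\sum_{j\ge0}\frac{|D_{i-1+j}|}{(i-1)!\,j!}=\lambda\sum_{l>k}\frac{2^l|D_l|}{l!}\le2\lambda\sum_{l>k}\Big(\frac{2eR}{l}\Big)^l\le2\lambda\cdot2^{-k}\le\beta .$$

*Step 3: running the estimator.* Order the multiset randomly, and run the estimator on its first $\tau'$ points (outputting $0$ if there are too few). Given $\Lambda$, the points are independent samples from its normalization $\bar\Lambda$. So if $\Lambda$ has mass at least $\lambda/2$, then the output is $d(\bar\Lambda)\pm\delta$, except with probability $2\beta$. Also, $\Lambda(\sigma_b)$ has mass at most $\delta\lambda/4$, except with probability $\beta$.

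In Experiment 0 we have $\Lambda=\lambda X+\Lambda(\sigma_0)$. Hence the output is $d(X)\pm2\delta$, except with probability $3\beta$.

In Experiment 1 we have $\Lambda=\theta\sum_{j\le J}\mathbf 1_{Y_j}+\Lambda(\sigma_1)$, where $J$ is Poisson with mean $K$, and $Y_1,Y_2,\ldots$ are independent samples from $X$. By Chebyshev's inequality, $|J-K|\le\delta K/2$ except with probability $\beta$. When this holds and $\Lambda(\sigma_1)$ is light, $\Lambda$ has mass at least $\lambda/2$. Moreover, $\bar\Lambda$ is within $\delta/2$ of $\mathrm{emp}(Y_1,\ldots,Y_J)$, which is within $\delta/2$ of $\mathrm{emp}(Y_1,\ldots,Y_K)$. So the output is $d(\mathrm{emp}(Y_1,\ldots,Y_K))\pm2\delta$, except with probability $4\beta$.

By Step 2, the output in Experiment 1 is also $d(X)\pm2\delta$, except with probability $4\beta$. The lemma follows. ∎

**Back to the prediction.** Let $\mathcal Y=\{X:d(X)\le\alpha\}$, and fix a prior on $\mathcal Y$. Take $K$ from Lemma 6, and suppose that $K\ell\le\beta^2\delta^2M$. Let $Y_1,\ldots,Y_K$ be as in Part 2 of Lemma 4, and set

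$$E=\mathrm{emp}(Z_{m+1},\ldots,Z_{m+K}),\qquad E'=\mathrm{emp}(Y_1,\ldots,Y_K).$$

We use three bounds.

1. The expected fraction of mismatches is at most $\beta\delta$. So $\Delta(E,E')\le\delta$, except with probability $\beta$.
2. By Lemma 6, applied given $X$ and $m$, we have $d(E)\le d(X)+4\delta$, except with probability $8\beta$.
3. By Lemma 6, applied to $Q$ given $S$, we have $d(Q)\le d(E')+4\delta$, except with probability $8\beta$.

Together they give

$$\Pr[d(Q)\le\alpha+9\delta]\ge1-17\beta>0.8 . \tag{3}$$

We can now apply Lemmas 3 and 5 with $a=\alpha+9\delta$ and $s=O(u+\delta^{-2})$. By (1), both conditions on $M$ are met for some $M=O(F(\delta^{-2}K+s^2))$. The protocol of Section 3 is then an $(\alpha,\alpha+\epsilon+10\delta)$-IPP.

### 4.2 Keeping the given verifier

Let $V$ be a verifier that takes $s$ sample-points and has bounded communication. Suppose that every distribution at distance at most $\alpha+9\delta$ has a prover strategy that convinces $V$ with probability at least $0.9$.

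Then Lemma 3 is not needed. There are finitely many deterministic prover strategies, and each induces a test. Let $\mathcal C$ be the convex hull of these tests, and apply Lemma 5 together with (3). Each $\rho_z$ is now a randomized strategy for interacting with $V$, and the honest prover follows it when its sample is $z$.

**Combining the results.** Since $F(A)=\Theta(A\log(2+n/A))$, we have proved the following.

**Theorem 7** (main result). *Let $\mathcal D$ be any property of distributions over $[n]$ that has an $\epsilon$-IPP of complexity $(u,\infty)$. Let $0<\delta\le1/2$ and $\alpha\ge0$.*

1. *Suppose that $\mathcal D$ has a $\delta$-estimator that uses $\tau\ge1/\delta$ sample-points. Then $\mathcal D$ has an $(\alpha,\alpha+\epsilon+10\delta)$-IPP in which the verifier takes $O(u+\delta^{-2})$ sample-points and the prover takes*
$$O\big(A\log(2+n/A)\big),\qquad\text{where }A=\delta^{-3}\tau\log\tau+(u+\delta^{-2})^2 .$$

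2. *Suppose that $\mathcal D$ has a $\delta$-IPP of complexity $(v,p)$; a tester that uses $t$ sample-points is the case $(t,0)$. Then $\mathcal D$ has an $(\epsilon+2\delta)$-IPP in which the verifier takes $O(u+\delta^{-2})$ sample-points and the prover takes*
$$O\big(p+A\log(2+n/A)\big),\qquad\text{where }A=(v+u+\delta^{-2})^2 .$$

3. *Suppose that $\mathcal D$ has an estimator as in Item 1, and an $(\alpha+9\delta,\epsilon')$-IPP of complexity $(s,\infty)$ with completeness $0.9$ and bounded communication. Then its verifier, unchanged, forms an $(\alpha,\epsilon')$-IPP with a prover that takes $O(A\log(2+n/A))$ sample-points, where $A=\delta^{-3}\tau\log\tau+s^2$.*

*In Items 1 and 2, the verifier is non-uniform, and the only message is the prover's sample.*

**Corollary 8** (a general source of ds-IPPs). *Fix constants $\epsilon,\delta$, and consider a sequence of properties that satisfy the hypotheses of Item 1 with $\alpha=0$, or those of Item 2 with a tester. Let $t'$ and $L'$ be the sample complexities of testing and of learning, at the resulting proximity parameter. If $1\le u=o(t')$ and $A\log n=o(L')$, then these properties have a ds-IPP.*

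Recall that the two parties together can simulate a tester. Hence, for constant $\delta$, Item 1 is optimal up to logarithmic factors for *every* property with $u^2=O(\tau)$ for which $(\alpha,\alpha+\epsilon+10\delta)$-testing requires $\Omega(\tau)$ sample-points.

## 5 Limits, and a sharper example

The two lower bounds use the same simulation argument. Suppose that we can draw a distribution $X$, a sample $z\sim X^{s'}$, and a distribution $X'$ that may depend on $z$, such that the following hold.

- With probability at least $0.9$, we have $X\in\mathcal D$.
- With probability at least $0.9$, we have $d(X')>1/4$.
- The pairs $(z,x)$ and $(z,x')$ are at distance at most $0.1$, where $x$ and $x'$ are fresh $s$-point samples from $X$ and $X'$.

Then $\mathcal D$ has no $\frac14$-IPP of complexity $(s,s')$. Indeed, a cheating prover for $X'$ could run the honest strategy on $z$, and completeness and soundness would give $2/3-0.1\le1/3+0.1+0.1$.

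### 5.1 Showing that $t^2$, $\tau\log\tau$ and a dependence on $n$ are needed

Januszkiewicz and Świątkowski [11] proved that finite flag-no-square pseudomanifolds exist in every dimension. In graph terms: *for every $r\ge1$ there is a finite graph $G_r$ with no induced 4-cycle, in which all maximal cliques have size $r$, and every clique of size $r-1$ lies in exactly two maximal cliques.* For $r=1$, we take two isolated vertices.

The domain is $[B]\times V(G_r)$, and the first coordinate of a point is its *block*. Two points *conflict* if they lie in the same block and their vertices are distinct and non-adjacent. Let $\mathcal D_{r,B}$ consist of the distributions whose support contains no conflict. Then $1-d(X)$ is the largest mass of a conflict-free set.

**Verifying.** A prover that knows $X$ sends its support. The verifier checks that this set is conflict-free and contains $\lceil2/\epsilon\rceil$ sample-points.

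**A cleaning step.** Let $W$ be a subset of one block, and suppose that each point of $W$ conflicts with mass at most $\gamma$ inside $W$. Then $W$ becomes conflict-free after deleting mass at most $2\gamma$. To see this, take a conflicting pair in $W$, if there is one, and delete every point that conflicts with either member. A surviving conflict would form an induced 4-cycle with this pair.

**Testing.** The tester rejects if it sees a conflict. Let $p_i$ be the mass of block $i$. Conditioned on this block, let $d_i$ be the distance to the property, and let $c_i$ be the probability that two sample-points conflict.

Within the block, the points that conflict with mass more than $\sqrt{c_i}$ have mass at most $\sqrt{c_i}$. The cleaning step therefore gives $d_i\le3\sqrt{c_i}$. If $d(X)=\sum_ip_id_i>\epsilon$, then the *bad* blocks, which are those with $d_i\ge\epsilon/2$, have total mass at least $\epsilon/2$.

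Take a Poisson number of sample-points, with mean $2\sqrt B/\epsilon$. The blocks get independent Poisson numbers of points, with means $x_i$, and $\sum_{\rm bad}x_i\ge\sqrt B$. Hence $\sum_{\rm bad}\min(1,x_i^2)\ge1$. A bad block reveals a conflict with probability $\Omega(\epsilon^2\min(1,x_i^2))$, so some block does with probability $\Omega(\epsilon^2)$. Repeating and truncating gives a tester that uses $O(\sqrt B/\epsilon^3)$ sample-points.

**Estimating.** Output $d(E)$, where $E$ is the empirical distribution of $m$ points. Hoeffding's inequality, applied to a heaviest conflict-free set, gives $d(E)\le d(X)+\delta$ with high probability.

For the other direction, let $\gamma=\delta/4$, and let $N(U)$ denote the set of points that conflict with some point of $U$. Let $I$ be any conflict-free set of sample-points. Starting from $U=\emptyset$, keep adding to $U$ any $y\in I$ with $X(N(y)\setminus N(U))>\gamma/B$. At the end, $|U|\le B/\gamma$, and $I$ is contained in

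$$W_U=\{y\notin N(U):X(N(y)\setminus N(U))\le\gamma/B\}.$$

Cleaning each block shows that $X(W_U)\le1-d(X)+2\gamma$.

The set $U$ is specified by at most $B/\gamma$ positions in the sample. For fixed positions, $W_U$ is independent of the other sample-points. Apply Hoeffding's inequality and a union bound over the sets of positions. For a suitable $m=O(B\gamma^{-3}\log(1/\gamma))$, with high probability, every such $U$ satisfies $E(W_U)\le X(W_U)+2\gamma$. Hence $d(E)\ge d(X)-\delta$.

For $r=1$ one can do better. In this case $d(X)=(1-\Delta(X,\tilde X))/2$, where $\tilde X$ is obtained from $X$ by swapping the two vertices. By [16], the distance between two distributions over $[2B]$ can be estimated to any constant accuracy with $O(B/\log B)$ sample-points.

**Proving.** Let $s\le\sqrt B/10$ and $s'\le rB/100$. Choose independent uniform maximal cliques $C_1,\ldots,C_B$. Let $X$ be uniform on $\{(i,y):y\in C_i\}$, and let $z\sim X^{s'}$.

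Independently choose a uniform $y_i\in C_i$ for each $i$. Let $y_i'$ be the vertex that completes $C_i\setminus\{y_i\}$ to the other maximal clique $C_i'$. The vertices $y_i$ and $y_i'$ are non-adjacent, since there is no clique of size $r+1$.

Let $X'$ give mass $1/B$ to each block. If $(i,y_i)$ appears in $z$, put this mass on $y_i$. Otherwise, split it equally between $y_i$ and $y_i'$. The expected fraction of blocks of the first kind is at most $1/100$. So with probability at least $0.97$ this fraction is below $0.4$, and then $d(X')>0.3$.

Given $z$, the pairs $(C_i,y_i)$ are independent, and each is uniform subject to $C_i$ containing the vertices that $z$ shows in block $i$. On pairs in which $y_i$ is not shown, the map $(C_i,y_i)\mapsto(C_i',y_i')$ is an involution that preserves this distribution. So, given $z$, taking one point from each of several distinct blocks has the same distribution under $X$ and under $X'$. The verifier's points lie in distinct blocks except with probability $1/200$. The simulation argument now applies.

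**Theorem 9.** *For all $r\ge1$ and $B\ge2$, and all constant $\epsilon,\delta>0$, the property $\mathcal D_{r,B}$ satisfies the following, with constants that depend only on $\epsilon$ and $\delta$.*

1. *It has an $\epsilon$-IPP of complexity $(O(1),\infty)$, and is testable with $O(\sqrt B)$ sample-points.*
2. *It has a $\delta$-estimator that uses $O(B)$ sample-points, and $O(B/\log B)$ if $r=1$.*
3. *In any $\frac14$-IPP whose verifier takes at most $\sqrt B/10$ sample-points, the prover takes more than $rB/100$.*

For $r=1$ we have $n=2B$, and Items 1 and 2 of Theorem 7 both give a prover that takes $O(B)$ sample-points. So both are tight up to a constant factor here, including the factor $\log\tau$. Fixing a large $B$ and letting $r$ grow shows that the prover's sample complexity is not bounded by any function of $u$, $t$ and $\tau$ alone.

### 5.2 Showing that $u^2$ is needed

Let $8\le k\le B/100$. We need vectors $w_1,\ldots,w_B\in\mathbb F_2^k$ with the following feature: with probability at least $0.99$, the distinct indices among $k-7$ random indices have linearly independent vectors. Random vectors fail with probability at most $2^{-7}$, so a suitable choice exists.

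For $y\in\mathbb F_2^k$, let $c_y(i)=\langle w_i,y\rangle$. Let $\mathcal D'_{k,B}$ consist of the distributions over $[B]\times\{0,1\}$ such that

$$\Pr_{(i,a)\sim X}[a=c_y(i)]\le0.6\qquad\text{for every }y .$$

**Verifying.** Every property over a domain of size $2B$ has an $\epsilon$-IPP of complexity $(O(\sqrt B/\epsilon^2),\infty)$. The prover describes the distribution, and the verifier runs an identity tester [4].

**Estimating.** Again output $d(E)$, for an empirical distribution of $m$ points. The property is convex, so $\mathbb E[d(E)]\ge d(X)$.

Let $Y$ be a nearest member of the property. Couple $E$ with an empirical distribution $E'$ of $Y$ so that $\mathbb E[\Delta(E,E')]\le d(X)$. Let $\xi\ge0$ be the largest amount by which $E'$ violates a constraint. By Hoeffding's inequality and a union bound, $\mathbb E[\xi]=O(\sqrt{k/m})$.

Mixing $E'$ with weight $\min(1,10\xi)$ of the uniform distribution repairs all constraints. Hence $\mathbb E[d(E)]\le d(X)+O(\sqrt{k/m})$. Changing one point changes $d(E)$ by at most $1/m$, so its variance is $O(1/m)$. Thus $m=O(k/\delta^2)$ suffices.

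**Proving.** Let $s\le k-7$ and $s'\le B/10$. Let $X$ be uniform on the graph of a random function $f:[B]\to\{0,1\}$. It has the property except with probability $2^ke^{-B/50}<0.01$.

Draw $z\sim X^{s'}$ and a uniform $y$. Let $X'$ be uniform on the graph of the function that equals $f$ on the indices in $z$, and equals $c_y$ elsewhere. Then $d(X')\ge0.3$.

Condition on $z$ and on the verifier's indices, and suppose that the distinct indices have independent vectors. In both experiments, the bits at the indices outside $z$ are uniform and independent. So the simulation argument applies.

**Theorem 10.** *For $8\le k\le B/100$, the property $\mathcal D'_{k,B}$ has an $\epsilon$-IPP of complexity $(O(\sqrt B/\epsilon^2),\infty)$, and a $\delta$-estimator that uses $O(k/\delta^2)$ sample-points. In any $\frac14$-IPP whose verifier takes at most $k-7$ sample-points, the prover takes more than $B/10$.*

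For example, take $k=\lceil B^{2/3}\rceil$ and constant accuracy. Then $u=O(\sqrt B)$ and $\tau\log\tau=o(B)$, yet the prover needs $\Omega(B)$ sample-points. So the term $u^2$ cannot be lowered.

### 5.3 Sharpening the original construction

We replace the polynomials of [7] with short binary codes. Let $T\ge2$, and set $b=10\lceil\log_2(100T)\rceil$ and $B=\lceil T/b\rceil$. By the Gilbert–Varshamov bound, there is a linear code $C\subseteq\mathbb F_2^b$ of dimension at most $b/2$ whose dual distance exceeds $b/10$. Any $b/10$ coordinates of a random codeword are therefore uniform and independent.

For $n$ at least a large constant times $T$, split $[n]$ into a *coded* part $[B]\times[b]\times\{0,1\}$ and a *free* part of size at least $n/2$. A distribution has the property if there are $c_1,\ldots,c_B\in C$ such that every coded point in its support has the form $(i,e,c_i(e))$. The property contains all distributions over the free part, so learning it takes $\Theta(n/\epsilon^2)$ sample-points.

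**The protocol.** Let $s=\lceil2/\epsilon\rceil$. The prover takes $m=3sBb$ sample-points and chooses codewords that are consistent with them. The verifier takes $s$ points. For each coded point $(i,e,a)$, it sends $i$. The prover replies with codewords, and the verifier checks that each reply lies in $C$ and has the value $a$ at the corresponding position $e$.

Suppose that $X$ has the property. Its support contains at most $Bb$ coded points, and $x(1-x)^m\le1/m$ for all $x\in[0,1]$. So a fresh point is coded and unseen by the prover with probability at most $1/(3s)$. Completeness follows by a union bound.

For soundness, give each of the verifier's points a label, which is either its block or "free". Given the labels, the points are independent, and they are independent of the replies. A point in block $i$ passes with probability at most $\max_{c\in C}\Pr[a=c(e)\mid i]$, and a free point always passes. The average of this bound over the label is $1-d(X)$. So the verifier accepts with probability at most $(1-d(X))^s$, which is below $1/3$ when $d(X)>\epsilon$.

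**Testing.** Simulating the protocol takes $O(T/\epsilon)$ sample-points. For a matching lower bound, let $\epsilon\le1/20$. Spread mass $20\epsilon$ uniformly over the graph of a function $f:[B]\times[b]\to\{0,1\}$, and put the remaining mass on one free point.

If $f$ is uniform in $C^B$, then the property holds. If $f$ is a uniformly random function, then its relative distance from $C^B$ exceeds $1/20$, except with probability $2^{(0.5+0.29-1)Bb}<0.01$. In that case $d(X)>\epsilon$.

With at most $T/(1200\epsilon)$ sample-points, each block gets at most $b/60$ points in expectation. By Chernoff's bound, some block gets more than $b/10$ points with probability at most $B2^{-b/10}\le0.01$. Outside this event, the samples in the two cases are identically distributed.

**Theorem 11.** *There is a constant $c>0$ such that, for every $2\le T\le cn$, some property of distributions over $[n]$ satisfies the following for all $0<\epsilon\le c$.*

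1. *The sample complexity of learning is $\Theta(n/\epsilon^2)$.*
2. *The sample complexity of testing is $\Theta(T/\epsilon)$.*
3. *There is a two-message $\epsilon$-IPP in which the verifier takes $O(1/\epsilon)$ sample-points, the prover takes $O(T/\epsilon)$, and $O(\epsilon^{-1}\log T)$ bits are communicated.*

In [7, Thm. 3], the verifier takes $O(1/\epsilon^2)$ sample-points, the communication is $O(\epsilon^{-2}\log^2n)$, and the learning bound $\Omega(n)$ holds over a domain of size $\Theta(n^2\log n/T)$. Here the prover matches the tester for every small $\epsilon$, and learning is as hard as the size of the domain allows.
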